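# Testing and Scanning Covariance Trends in Gaussian Graphical Models at Oracle Power with $n\gg\sqrt D\log p$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Scan statistics for group differences in covariance trends treat the statistic of a region with $k$ edges as $\chi^2_k$. This presupposes Gaussian trend estimates with a known covariance matrix. We show that the resulting power can be attained from raw data, with far fewer samples than parameters.

Suppose that two groups of $n$ Gaussian observations in $\mathbb R^p$ follow a known graphical model, or any known linear model for the precision matrix, with $D$ parameters. Suppose also that $n/(\sqrt D\log p)\to\infty$. Degrees and condition numbers are unrestricted. For any $k\to\infty$ linear constraints on the group difference in edge covariances, such as equal slopes on a subgraph, we give a polynomial-time test that asymptotically matches the $\chi^2_k$ oracle.

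The associated scan over polynomially many regions asymptotically controls the family-wise error rate (FWER) in the strong sense. It finds a region with log-multiplicity $x$, where $1\ll x\ll k$, once the noncentrality exceeds $2\sqrt{kx}$ by any prescribed factor above one. For hypotheses on a set of entries of a graphical model, the power of the single test is asymptotically exactly minimax. In general, the sample size condition cannot be weakened by more than its logarithm.

## 1. Introduction

Many longitudinal studies ask whether the dependence among measured features evolves differently in two groups. Effects are usually weak and confined to a few features, so it is natural to search a conditional independence graph for the affected region. Mehta et al. (2017) proposed such a search. For a region $R$ with $k$ edges, they use the Wald statistic
$$(\hat\beta_1^R-\hat\beta_2^R)^\top\Sigma_R^{-1}(\hat\beta_1^R-\hat\beta_2^R),$$
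where $\hat\beta_g^R$ collects the estimated slopes of the edge covariances in group $g$. Their guarantee is proved in an idealized model where the slope estimates are Gaussian and $\Sigma_R$ is known. The statistic is then $\chi^2_k(\lambda)$, and for large $k$ its power is
$$\Phi\big(\lambda/\sqrt{2k}-z_\alpha\big)+o(1),\qquad z_\alpha=\Phi^{-1}(1-\alpha).\tag{1}$$
We call (1) the *oracle power*.

With real data, $\Sigma_R$ consists of unknown fourth moments. It may be arbitrarily ill-conditioned, and its empirical version is singular when there are more edges than subjects. Does the oracle power survive in this regime?

*Inference with Many Parameters.* Wilks-type theorems for exponential families of growing dimension $D$ require $n\gg D$ (Portnoy, 1988). Learning a Gaussian graphical model in total variation takes on the order of $D$ samples (Devroye et al., 2020). Quadratic tests need fewer samples when the null covariance is known (Cai and Ma, 2013), or when differences are measured in the unweighted Frobenius norm (Li and Chen, 2012).

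Two-sample methods for graphical models typically assume sparsity together with eigenvalue or regularity bounds (Xia et al., 2015; Kim et al., 2021), or a factorization into small pieces (Daskalakis and Pan, 2017; Djordjilović and Chiogna, 2018). The scale $\sqrt D$ is familiar from rank bounds for semidefinite programs (Barvinok, 1995; Pataki, 1998), which concern existence and not accuracy. We are not aware of earlier work that attains (1) on general graphs, with $n\ll D$ and no conditioning assumption.

*Calibrating without Learning.* When $n\ll D$, the matrix $\Sigma_R$ cannot in general be estimated in relative operator norm. A test needs less. It suffices to have an estimate that is accurate in each fixed direction and whose underestimation is small in a Hilbert–Schmidt sense. We obtain one by letting the data diffuse along a level set of the sufficient statistic. The Markov chain that does this need not mix.

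For Gaussian data from a known model with $n\gg\sqrt D\log p$, we provide **(i)** a polynomial-time test with the oracle power for every linear hypothesis of growing dimension, **(ii)** a scan with strong FWER control and the oracle's detection constant, and **(iii)** lower bounds. These show that the power is exactly minimax for entrywise hypotheses on every graph, and that order $\sqrt D$ samples can be necessary even when the oracle needs far fewer.

Section 2 describes the model and estimates the noise. Section 3 gives the test, Section 4 the scan, and Section 5 the lower bounds. All proofs are in the Appendix.

## 2. Characterizing the Noise in Covariance Trends

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. Quadratic forms are identified with symmetric operators.

### 2.1 Models and Hypotheses

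Let $L$ be a $D$-dimensional space of symmetric $p\times p$ matrices, with $p\ge2$. The *graphical model* of a graph $(\mathcal V,E)$ is the space of matrices supported on the diagonal and on $E$, so that $D=|\mathcal V|+|E|$. We observe independent vectors
$$x_1,\dots,x_n\sim N(0,\Sigma_1),\qquad y_1,\dots,y_n\sim N(0,\Sigma_2).$$
Unknown means can be removed at the cost of one observation per group.

**Definition 1.** For $B\in L$, let
$$\mu(B)=\operatorname{tr}B(\Sigma_1-\Sigma_2),\qquad \Gamma(B)=2\sum_{g=1,2}\operatorname{tr}(B\Sigma_gB\Sigma_g)$$
be the mean and variance of $x_1^\top Bx_1-y_1^\top By_1$. For a $k$-dimensional subspace $\mathcal N\subseteq L$, the hypothesis $H_{\mathcal N}$ states that $\mu$ vanishes on $\mathcal N$. Its *noncentrality* is
$$\lambda=n\max_{0\ne B\in\mathcal N}\mu(B)^2/\Gamma(B).$$

To test trends, stack the visits $t=1,\dots,T$ of each subject into one vector. Use a graph on feature–visit pairs that contains the feature graph at every visit. Visits may be dependent. For a region $R$, set
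$$\mathcal N_R=\Big\{\textstyle\bigoplus_t(t-\bar t)B:\ B\text{ supported on }E(R)\Big\}.$$
Then $k=|E(R)|$, and $H_{\mathcal N_R}$ says that the least squares slopes satisfy $\beta_1^R=\beta_2^R$. Intercepts and all other edges may differ between the groups. Moreover, $\lambda=(\beta_1^R-\beta_2^R)^\top\Sigma_R^{-1}(\beta_1^R-\beta_2^R)$, where $\Sigma_R$ is the true covariance of the estimated slope difference.

**Assumption 2.** The space $L$ is known, $\Sigma_1^{-1},\Sigma_2^{-1}\in L$, and $n/(\sqrt D\log p)\to\infty$.

Limits are taken along an arbitrary sequence of such problems. They are therefore uniform in $L$, $\mathcal N$, $\Sigma_1$ and $\Sigma_2$.

### 2.2 Efficient Estimation of the Noise

Set
$$m=\big\lceil(n\sqrt D\log p)^{1/2}\big\rceil,\qquad\theta=D/m^2,\qquad\gamma=\theta^{1/24}.$$
Then $\sqrt D\log p\ll m\ll n$. From each group we reserve eleven batches of $m$ observations. Let $\eta=(np)^{-c_1}$ and $h=(np)^{-c_2}$, where $c_1,c_2$ are absolute integer constants fixed in the proof. Each group is processed as follows.

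1. Let $S_0$ be the sample covariance of the first batch. Find a *pilot* $K_0\in L$ that maximizes $\log\det K-\operatorname{tr}(KS_0)$ up to an additive error of one. If no maximizer exists, reject nothing. Otherwise change coordinates so that $K_0=I$.
2. Let $X_0\in\mathbb R^{p\times m}$ be the second batch. Draw $Y=P_L(X_0X_0^\top)+\eta G$, with $G$ standard Gaussian in $L$. Put $U(X)=\|P_L(XX^\top)-Y\|^2/(2\eta^2)$.
3. From $X_t$, propose $X'=X_t+hG_t$, with $G_t$ a standard Gaussian matrix. Accept with probability $1/(1+e^{U(X')-U(X_t)})$.
4. Let $\hat\Sigma$ be the average of $X_tX_t^\top/m$ over $0\le t<h^{-4}$, expressed in the original coordinates.

Repeating steps 2–4 on the third batch gives $\hat\Sigma'$.

Starting a chain at the data goes back to Besag and Clifford (1989). Conditioning on a noisy sufficient statistic is in the spirit of Barber and Janson (2022). That a chain can be useful long before it mixes is the theme of Liu et al. (2024).

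Let $J(A,\Sigma)=\sum_i(s_i-1)^2/s_i$, where $s_i$ are the eigenvalues of $\Sigma^{-1}A$.

**Lemma 3.** *Under Assumption 2, with probability tending to one, $(\hat\Sigma,\hat\Sigma')$ coincides with a pair that has the following properties given the pilot. Its two members are independent. Each is an average of matrices distributed as the sample covariance of $m$ observations from $N(0,\Sigma_g)$. Each satisfies $J(\cdot,\Sigma_g)=O_P(D/m)$.*

The loss $D/m$ may diverge, so $\hat\Sigma$ can be far too small in some directions. We repair this with two fresh sample covariances $S_g,S'_g$, each computed from three batches. Define
$$\hat\Gamma(B)=2\sum_{g=1,2}\operatorname{tr}\big[B(\hat\Sigma_g+\gamma S_g)B(\hat\Sigma'_g+\gamma S'_g)\big].$$

**Lemma 4.** *Under Assumption 2, restrict $\Gamma$ and $\hat\Gamma$ to a $k$-dimensional subspace $\mathcal N\subseteq L$, and let $\Psi=\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}$. For any deterministic nonzero $B\in\mathcal N$,*
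$$\frac{\hat\Gamma(B)}{\Gamma(B)}=1+o_P(1),\qquad \operatorname{tr}\Psi^2=(1+o_P(1))k,\qquad\|\Psi\|_{op}^2\le3+o_P\Big(\frac k{\log p}\Big).$$

## 3. Test Statistics for Covariance Trends

Fix $\mathcal N$. Pair the $n'=n-11m$ unreserved observations of the two groups, and put
$$w_i=P_{\mathcal N}(x_ix_i^\top-y_iy_i^\top),\qquad B_j=\hat\Gamma^{-1}(w_1+\dots+w_j),$$
using a pseudoinverse if necessary. The last two reserved batches give $w'_1,\dots,w'_{2m}$ in the same way. They provide the variance estimate
$$\hat v(B)=\frac1{2m}\sum_{i\le m}\langle w'_{2i}-w'_{2i-1},B\rangle^2.$$
Each observation is now scored in the direction suggested by its predecessors:
$$Z=\sum_{j=1}^{n'-1}a_j\frac{\langle w_{j+1},B_j\rangle}{\sqrt{\tilde v_j}},\qquad \tilde v_j=\max\{\hat v(B_j),jk\},\qquad a_j^2=\frac{2j}{n'(n'-1)}.\tag{2}$$
This is a U-statistic of the kind used by Chen and Qin (2010), written as a martingale and standardized term by term.

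**Theorem 5.** *Let Assumption 2 hold and let $k\to\infty$. Under $H_{\mathcal N}$, the statistic $Z$ converges in law to $N(0,1)$. In general, for each fixed $z$,*
$$\mathbb P(Z>z)\ge\Phi\big(\lambda/\sqrt{2k}-z\big)-o(1).$$

*Summary.* Rejecting when $Z>z_\alpha$ gives asymptotic level $\alpha$ and the oracle power (1). On a graph with $O(p)$ edges, this needs only $n\gg\sqrt p\log p$, however strongly the features are correlated.

## 4. Localizing Group Differences

### 4.1 Size Correction

Let $\{\mathcal N_R\}$ be a deterministic family of subspaces of $L$, with dimensions $k_R$, noncentralities $\lambda_R$ and statistics $Z_R$. Choose weights $\pi_R$ with $\sum_R\pi_R\le1$, and let $x_R=\log(1/(\alpha\pi_R))$ be the log-multiplicity of $R$. For a fixed $\epsilon>0$, report $R$ when
$$Z_R>(1+\epsilon)\sqrt{2x_R}.\tag{3}$$

**Theorem 6.** *Let Assumption 2 hold, and suppose that $\pi_R\ge p^{-A}$ for all $R$ and a fixed $A$.*

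*(a) The probability of reporting some region whose hypothesis is true is at most $\alpha+o(1)$, whichever other hypotheses are false.*

*(b) Suppose that $x_R\to\infty$, $x_R=o(k_R)$ and*
$$\lambda_R\ge(1+2\epsilon)\,2\sqrt{k_Rx_R}.$$
*Then $R$ is reported with probability tending to one.*

*Remarks.* Equal weights on the ball subgraphs are allowed on every graph, since there are at most $p^2$ balls. Weights of order $|E(R)|/|E|$ give the boundary $2\sqrt{|E(R)|\log(|E|/|E(R)|)}$, which is the expression in the signal condition of Mehta et al. (2017). We use a union bound where they use chaining, so heavily overlapping regions must be thinned for such weights to be summable.

### 4.2 Workflow

We compute $\hat\Gamma$ once, evaluate (2) on each region, and apply (3). This requires one log-determinant program per group and $(np)^{O(1)}$ further real operations and random draws. Given a positive definite starting point in $L$, interior-point methods solve these programs in time polynomial in $p$ and the logarithm of the condition number (Vandenberghe et al., 1998). This is the sense in which the procedure runs in polynomial time. The exponent given by the proof is large.

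## 5. Limits on Power and Sample Size

A procedure that exploits the whole model might conceivably beat the Wald oracle. For entrywise hypotheses this is impossible, on every graph.

**Theorem 7.** *Let Assumption 2 hold for a graphical model. Let $\mathcal N$ consist of the matrices supported on a given set of $k\to\infty$ edges and diagonal entries. Fix $\sigma>0$. Every test of $H_{\mathcal N}$ with asymptotic level $\alpha$ has worst-case power at most $\Phi(\sigma-z_\alpha)+o(1)$ over the alternatives with $\lambda\ge\sigma\sqrt{2k}$.*

Taking $\mathcal N=L$ gives the exact answer to the two-sample problem in the geodesic distance $d(\Sigma_1,\Sigma_2)=\|\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})\|$.

**Corollary 8.** *Let Assumption 2 hold for graphical models with $p\to\infty$. Among tests of $\Sigma_1=\Sigma_2$ with asymptotic level $\alpha$, the best worst-case power against $d(\Sigma_1,\Sigma_2)\ge\varepsilon_n$ is*
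$$\Phi\big(n\varepsilon_n^2/\sqrt{32D}-z_\alpha\big)+o(1).$$

Assumption 2 involves the dimension of the whole model, even when the region is small. This cannot be avoided in general.

**Proposition 9.** *Take the complete graph on $p=2n+2$ vertices, so that $n\sim\sqrt{D/2}$. Let $\mathcal N$ correspond to the $k=p-1$ edges at one vertex. Every level $\alpha$ test of $H_{\mathcal N}$ has worst-case power at most $\alpha$ over the alternatives with $\lambda\ge n/4$.*

Here $\lambda/\sqrt k\to\infty$, so the oracle power tends to one.

## 6. Conclusions

For Gaussian data from a known model, the power promised by the idealized $\chi^2$ analysis is attainable in polynomial time once $n\gg\sqrt D\log p$. At $n\sim\sqrt{D/2}$ it can be lost entirely. We do not know whether the logarithm is needed, and we have not proved a matching lower bound for the constant in Theorem 6. Our hypotheses are linear in the covariances. Equality of geodesic slopes at different base points is nonlinear and is not covered.

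## Appendix A. Technical Proofs

The letters $C,c$ denote positive absolute constants, and "poly" denotes a quantity bounded by $(np)^C$. A probability is *negligible* if it is eventually below every fixed power of $1/(np)$. Since $m/\sqrt D\gg\log(np)$, the quantity $De^{-cm/\sqrt D}$ is negligible.

The construction of Section 2.2 is equivariant under linear changes of coordinates. In A.1–A.3 we therefore treat one group at a time and assume $\Sigma_g=I$. In particular, $I\in L$.

For a space $\mathcal S$ of symmetric matrices with orthonormal basis $(B_a)$, put $\operatorname{Deg}\mathcal S=\sum_aB_a^2$. This matrix does not depend on the basis, increases with $\mathcal S$, and has trace $\dim\mathcal S$.

### A.1 Moving One Observation while Fixing the Sufficient Statistic

**Lemma 10.** *Let $X$ be a standard Gaussian $p\times m$ matrix with first column $x$. There are functions $\chi(X)\in[0,1]$ and $\zeta(X)\in\mathbb R^p$, and vector fields $\xi^u(X)$ that are linear in $u\in\mathbb R^p$, with the following properties.*

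*(a) The derivative of $P_L(XX^\top)$ along $\xi^u$ is zero. The first column of $\xi^u$ is $\chi u$, and $\operatorname{div}\xi^u=-u^\top(x+\zeta)$.*

*(b) We have $\mathbb E\|\zeta\|^2\le CD/m$, and $\mathbb P(\chi<1)$ is negligible.*

*(c) For unit $u$, the derivatives of $\xi^u$ of order at most two are bounded by $\mathrm{poly}\cdot(1+\|X\|)^C$.*

**Proof.** *Step 1: removing hubs.* For a subspace $H\subseteq\mathbb R^p$, let $\operatorname{Sym}(H)$ be the symmetric matrices with range in $H$. Start with $H=0$. As long as some unit vector $z\perp H$ satisfies
$$z^\top\operatorname{Deg}(L+\operatorname{Sym}(H))\,z>3\sqrt D,$$
add $z$ to $H$. After $j\ge1$ additions, monotonicity gives $3j\sqrt D<D+j(j+1)/2$. This fails for $j=\lfloor\sqrt D\rfloor+1$. The process therefore stops with $\dim H\le\sqrt D$.

Let $\mathcal S_1=\operatorname{Sym}(H)$, and let $\mathcal S_2$ be its orthogonal complement in $L+\mathcal S_1$. Put $P_1=P_H$ and $P_2=I-P_H$. Matrices in $\mathcal S_2$ have zero $H\times H$ block, and $\operatorname{Deg}\mathcal S_1=\frac12(\dim H+1)P_H$. Hence each pair $(\mathcal S,P)=(\mathcal S_i,P_i)$ satisfies
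$$\dim\mathcal S\le D,\qquad\|PB\|^2\ge\tfrac12\|B\|^2\ \ (B\in\mathcal S),\qquad P(\operatorname{Deg}\mathcal S)P\preceq3\sqrt D\,I.\tag{4}$$

*Step 2: a lower bound on singular values.* Let $W$ be a standard Gaussian $p\times b$ matrix, with $m/3\le b\le m$. Define $\mathcal AB=PBW$ on $\mathcal S$, and put $\mathcal M=\mathcal A^*\mathcal A$. Then $\mathcal M$ is a sum of $b$ independent copies of the form $M(B)=\|PBg\|^2$, with $g$ standard Gaussian. By (4), $\mathbb EM\succeq\frac12I$, and for unit $B$,
$$\mathbb E\langle B,M^2B\rangle=\sum_a\mathbb E(g^\top B_aPBg)^2\le\sum_a\big[(\operatorname{tr}B_aPB)^2+2\|B_aPB\|^2\big]\le7\sqrt D.$$
Since $M\succeq0$, it follows that $\log\mathbb Ee^{-tM}\preceq(-t/2+7\sqrt D\,t^2/2)I$ for $t>0$.

For independent symmetric matrices $Y_i$, Tropp (2012, Theorem 3.6) gives
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_i\Big)\ge a\Big)\le e^{-ta}\operatorname{tr}\exp\sum\log\mathbb Ee^{tY_i}.$$
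Taking $t=1/(28\sqrt D)$, we obtain
$$\mathbb P(\lambda_{\min}\mathcal M<b/4)\le De^{-b/(224\sqrt D)},\tag{5}$$
which is negligible.

*Step 3: steering one block.* Fix a smooth function $\varphi$ with values in $[0,1]$ that equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. For $v\in\mathcal S$, define
$$\chi(W)=\varphi\big(\operatorname{tr}\exp[\log(2D)(I-8\mathcal M/b)]\big),\qquad\xi(v;W)=\tfrac12\chi(W)\,\mathcal A\mathcal M^{-1}v.$$
Then $\chi=1$ if $\lambda_{\min}\mathcal M\ge b/4$, and $\chi=0$ if $\lambda_{\min}\mathcal M\le b/8$. If $\mathcal S=0$, take $\chi=1$ and $\xi=0$. Both functions obey derivative bounds as in (c). Since $\xi=P\xi$,
$$P_{\mathcal S}(\xi W^\top+W\xi^\top)=\chi v,\qquad\|\xi\|^2\le C\|v\|^2/m.\tag{6}$$

Write $\delta\xi=\langle W,\xi\rangle-\operatorname{div}\xi$. We use the Gaussian divergence inequality $\mathbb E(\delta\xi)^2\le\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|^2$ from Malliavin calculus (Nualart, 2006, Proposition 1.3.1).

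Put $B=\mathcal M^{-1}v$ and $Q=\mathcal AB$. Differentiating in one entry of $W$ gives
$$\partial Q=(I-\mathcal A\mathcal M^{-1}\mathcal A^*)(\partial\mathcal A)B-\mathcal A\mathcal M^{-1}(\partial\mathcal A)^*Q.$$
Summing over the entries of $W$ and using (4),
$$\sum\|(\partial\mathcal A)B\|^2\le b\|B\|^2,\qquad\sum\|(\partial\mathcal A)^*Q\|^2=\sum_a\|B_aPQ\|^2\le3\sqrt D\|Q\|^2.$$
Thus $\|\nabla Q\|^2\le C\|v\|^2/m$ wherever $\chi>0$. The gradient of $\chi$ vanishes outside the negligible event in (5). Therefore
$$\mathbb E(\delta\xi)^2\le C\|v\|^2/m.\tag{7}$$

*Step 4: combining the blocks.* Write $X=[x,W_1,W_2]$, where $W_1,W_2$ each have at least $m/3$ columns. Apply Step 3 to $(\mathcal S_i,P_i,W_i)$, and call the cutoffs $\chi_i$. Define, in this order,
$$v_1=P_{\mathcal S_1}(ux^\top+xu^\top),\qquad\xi_1=\xi(v_1;W_1),$$
$$v_2=P_{\mathcal S_2}\big[\chi_1(ux^\top+xu^\top)-\xi_1W_1^\top-W_1\xi_1^\top\big],\qquad\xi_2=\xi(v_2;W_2).$$
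Finally, put $\chi=\chi_1\chi_2$ and $\xi^u=[\chi u,\,-\chi_2\xi_1,\,-\xi_2]$. Property (c) is inherited from Step 3.

By (6) and $P_H\xi_2=0$, the derivative of $XX^\top$ along $\xi^u$ is orthogonal to $\mathcal S_1$ and to $\mathcal S_2$, and hence to $L$. As $I\in L$, this also gives $\langle X,\xi^u\rangle=0$. Since $v_i$ does not depend on $W_i$,
$$-\operatorname{div}\xi^u=\chi u^\top x-\chi_2\,\delta\xi_1-\delta\xi_2,$$
where $\delta\xi_i$ is taken in the variable $W_i$. This defines $\zeta$ and proves (a).

By (7), summing over an orthonormal basis of vectors $u$,
$$\mathbb E\|\zeta\|^2\le3p\,\mathbb P(\chi<1)+\frac Cm\sum_u\mathbb E\big(\|v_1\|^2+\|v_2\|^2\big).$$
For any $\mathcal S$, we have $\sum_u\mathbb E\|P_{\mathcal S}(ux^\top+xu^\top)\|^2=4\dim\mathcal S$. It remains to bound the part of $v_2$ that involves $\xi_1$.

The field $\xi_1$ depends on $W_1$ only through $P_1W_1$. For $B\in\mathcal S_2$, the columns of $B\xi_1$ lie in $H^\perp$. Integrating over $P_2W_1$ therefore gives
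$$\sum_u\mathbb E\|P_{\mathcal S_2}(\xi_1W_1^\top+W_1\xi_1^\top)\|^2=4\operatorname{tr}(\Xi\operatorname{Deg}\mathcal S_2),\qquad\Xi=\sum_u\mathbb E\,\xi_1\xi_1^\top.$$
The matrix $\Xi$ is supported on $H$ and is invariant under orthogonal maps of $H$. It is thus a multiple of $P_H$. By (6), its trace is at most $C(\dim H)^2/m$. Hence $\Xi\preceq CI$, and the last display is at most $CD$. This proves (b). ∎

### A.2 Proof of Lemma 3

*The pilot.* Apply (5) to the first batch $X$, for both pairs in (4). Write $B\in L$ as $B_1+B_2$ with $B_i\in\mathcal S_i$. With probability tending to one, $\|X\|\le np$ and, for all $B$,
$$\tfrac{\sqrt m}2\|B_2\|\le\|BX\|,\qquad\tfrac{\sqrt m}2\|B_1\|\le\|BX\|+\|B_2\|\|X\|.$$
Thus $\|B\|\le\mathrm{poly}\cdot\|BX\|$ on $L$. For $K\succeq0$ we have $\|KX\|^2\le m\|K\|\operatorname{tr}(KS_0)$. Hence $\|K\|\le\mathrm{poly}\cdot\operatorname{tr}(KS_0)$ for all positive semidefinite $K\in L$.

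The likelihood therefore has a maximizer $\hat K$. Its first-order condition gives $\operatorname{tr}(\hat KS_0)=p$ and $\operatorname{tr}\hat K^{-1}=\operatorname{tr}S_0$. The likelihood deficit of $K_0$ equals $\sum(s-1-\log s)$, summed over the eigenvalues of $\hat K^{-1}K_0$, and it is at most one. Hence $K_0$ and $K_0^{-1}$ have polynomially bounded norms. We condition on such a pilot. Passing between the pilot's coordinates and the true ones costs only polynomial factors.

*Exact stationarity.* Work in the pilot's coordinates, and let $K\in L$ be the true precision matrix. Replace $Y$ by $Y-\eta^2K/2$. This changes the joint law of $(X_0,Y)$ by at most $\eta\|K\|$ in total variation, which tends to zero if $c_1$ is large. We analyze the modified process, which supplies the pair in the lemma.

Completing the square shows that the new joint density is proportional to
$$\exp\big(-U(X_0)-\langle K,Y\rangle/2\big).$$
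Given $Y$, the chain is therefore stationary and reversible. Each $X_t$ has the law of the original batch. This proves the first two assertions.

*Time averages of a divergence.* For unit vectors $u,u'$, let $F=(u'^\top x)\xi^u$, transported to the pilot's coordinates. Divergence is unchanged by this linear transport, and $\langle\nabla U,F\rangle=0$ by Lemma 10(a). We use a forward–backward martingale argument, in the manner of Kipnis and Varadhan (1986) and Lyons and Zheng (1988). Put
$$d_t=\langle F(X_t)+F(X_{t+1}),X_{t+1}-X_t\rangle,\qquad f(X_t)=\mathbb E[d_t\mid X_t,Y].$$
The acceptance probability is $\frac12-\frac h4\langle\nabla U,G_t\rangle+O(h^2)$. Taylor expansion and Lemma 10(c) give
$$\mathbb E\big|f(X_t)-\tfrac{h^2}2\operatorname{div}F(X_t)\big|\le\mathrm{poly}\cdot h^3,\qquad\mathbb Ed_t^2\le\mathrm{poly}\cdot h^2.$$
These polynomials depend on $c_1$ but not on $c_2$.

The variables $d_t-f(X_t)$ are martingale differences. The chain is reversible and $d_t$ is antisymmetric in $(X_t,X_{t+1})$, so $d_t+f(X_{t+1})$ are reverse martingale differences. Subtracting the two sums over $t<N=h^{-4}$ shows that $\sum_{t<N}f(X_t)$ has $L^2$ norm at most $\mathrm{poly}\cdot h\sqrt N$. Consequently,
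$$\mathbb E\Big|\frac1N\sum_{t<N}\operatorname{div}F(X_t)\Big|\le\mathrm{poly}\cdot h.\tag{8}$$

*The loss.* Return to the true coordinates, where
$$\operatorname{div}F=\chi u^\top u'-(u'^\top x)\,u^\top(x+\zeta).$$
Apply Lemma 10 with each column in the role of $x$. Let a bar denote the average over columns and times, so that $\hat\Sigma=\overline{xx^\top}$. Using (8) entrywise, with $c_2$ large, we find that
$$\omega=\|I-\hat\Sigma-\overline{x\zeta^\top}\|_{op}\le1/(np)$$
with probability tending to one.

Let $(s,u)$ be an eigenpair of $\hat\Sigma$, and put $z_u=\overline{(u^\top\zeta)^2}$. By Cauchy–Schwarz, $|1-s|\le\omega+\sqrt{sz_u}$. If $s\le\frac12$, this gives $(1-s)^2\le4sz_u$, and in particular $s>0$. If $s>\frac12$, it gives $(1-s)^2/s\le4\omega^2+2z_u$. Summing over eigenpairs,
$$J(\hat\Sigma,I)\le4\overline{\|\zeta\|^2}+4p\omega^2=O_P(D/m),$$
by stationarity and Lemma 10(b). ∎

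### A.3 Proof of Lemma 4

We use the pair supplied by Lemma 3. For a single group, drop the factor two, so that $\Gamma(B)=\|B\|^2$. Put $\tau=D/(\gamma m)=o(m)$. With probability tending to one, both losses $J$ are at most $\tau$.

We also use the standard bound $\mathbb E\|S-I\|_{op}\le C\sqrt{r/m}$ for the sample covariance of $m$ standard Gaussian vectors in dimension $r\le m$ (Vershynin, 2018, Theorem 4.6.1).

*Step 1: fixed directions.* Let $S,S'$ be independent sample covariances of at least $m$ observations, and let $\|B\|=1$. Conditioning on $S'$ shows that $\operatorname{tr}(BSBS')$ has mean one and variance at most $8/m$. By Minkowski's inequality, $\hat\Gamma(B)/\Gamma(B)\to1$ in $L^2$, uniformly in $B$.

*Step 2: few eigenvalues of $\hat\Gamma^{-1}$ exceed $1+10\gamma$.* Let $H$ now be spanned by the top $\min(p,\lfloor\gamma^3m\rfloor)$ eigenvectors of $\operatorname{Deg}\mathcal N$. On $H^\perp$ we have $\operatorname{Deg}\mathcal N\preceq kI/(\gamma^3m)$. By convexity of the norm, $\hat\Sigma_{HH}\succeq(1-\gamma)I$ with probability tending to one.

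Let $V_0$ be spanned by the eigenvectors of $\hat\Sigma$ whose eigenvalues satisfy $|s-1|>\gamma$. These eigenvalues obey $\sum(1+s)\le C\tau/\gamma^2$. Obtain $\Sigma^\flat$ from $\hat\Sigma$ by replacing all other eigenvalues by one, so that
$$(1-\gamma)\Sigma^\flat\preceq\hat\Sigma\preceq(1+\gamma)\Sigma^\flat.$$
The matrix $\Sigma^\flat$ is the identity on $(H+V_0)^\perp$. Let $\Pi$ project onto the orthogonal complement of $H$ in $H+V_0$. On $H+V_0$, apply the inequality $\|a+b\|^2\ge(1-\gamma)\|a\|^2-\gamma^{-1}\|b\|^2$ in the norm defined by $\Sigma^\flat$. This yields
$$\hat\Sigma+G\succeq(1-4\gamma)I,\qquad G=\Pi+\gamma^{-1}\Pi\Sigma^\flat\Pi.$$
Here $G$ is supported on $H^\perp$ and has trace at most $C\tau/\gamma^3$. Set $G=0$ off the good event for $\hat\Sigma$, and construct $G'$ from $\hat\Sigma'$ in the same way.

Using these two inequalities in turn,
$$(1-4\gamma)^2\|B\|^2\le\hat\Gamma(B)+e(B),\qquad e(B)=\operatorname{tr}(BGB)+\operatorname{tr}(B\hat\Sigma BG').$$
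Since $\hat\Sigma$ has mean $I$ and is independent of $G'$,
$$\mathbb E\operatorname{tr}e=\mathbb E\operatorname{tr}[(G+G')\operatorname{Deg}\mathcal N]\le Ck\theta\gamma^{-7}.$$
So $e$ has $O_P(k\theta\gamma^{-8})$ eigenvalues above $\gamma$. By the min-max principle, at most that many eigenvalues of $\hat\Gamma^{-1}$ exceed $1+10\gamma$.

*Step 3: those eigenvalues are not too large.* Let $\Theta=2I+\sum s^{-1}uu^\top$, where the sum runs over the eigenpairs of $\hat\Sigma$ and of $\hat\Sigma'$ with $s<\frac12$. Then $\hat\Sigma,\hat\Sigma'\succeq\Theta^{-1}$. Let $V$ be the span of these eigenvectors, $r=\dim V$, and $W=V^\perp$. We have
$$\Theta=\Theta_V\oplus2I_W,\qquad r+\operatorname{tr}\Theta_V\le C\tau.$$
Let $X_1,X_2,X_3$ be the batches in $S$, and let $X_4$ be a batch in $S'$. Define forms on $\mathcal N$ by
$$q_0=\|\Theta^{-1/2}B\Theta^{-1/2}\|^2,\qquad q_j=q_{j-1}+\frac{\|X_j^\top B\Theta^{-1/2}\|^2}m\ \ (j=1,2),\qquad q_3=q_2+\frac{\|X_3^\top BX_4\|^2}{m^2}.$$
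Then $\hat\Gamma\succeq c\gamma^2q_3$.

Condition on $\hat\Sigma$, $\hat\Sigma'$ and the $V$-rows $X_{jV}$ of the four batches. With probability tending to one, $\Omega_j=(X_{jV}X_{jV}^\top)^{-1}\preceq4I/m$. The regression matrices $N_j=\Omega_jX_{jV}X_{jW}^\top$ are independent, with independent $N(0,\Omega_j)$ columns. For every matrix $M$,
$$\|[I,N_j]M\|^2\le4\|X_j^\top M\|^2/m.\tag{9}$$

For a matrix-valued linear map $\phi$ on $\mathcal N$, let $\mathsf C_j[\phi]=\phi q_j^{-1}\phi^*$. This is the covariance of $\phi(B)$ when $B\sim N(0,q_j^{-1})$. It has rank at most $k$ and decreases in $j$. We use four elementary rules.

1. $\mathsf C_j[\phi+\psi]\preceq2\mathsf C_j[\phi]+2\mathsf C_j[\psi]$.
2. If $\|M_1^{-1/2}\phi(B)M_2^{-1/2}\|^2\le a\,q_j(B)$ for all $B$, then $\mathsf C_j[\phi]\preceq a\,M_1\otimes M_2$.
3. If $q_j$ and $\phi$ do not involve $N_i$, then averaging $\mathsf C_j[N_i\phi]$ over $N_i$ gives $\Omega_i\otimes M$, where $M\succeq0$ and $\operatorname{tr}M=\operatorname{tr}\mathsf C_j[\phi]$.
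4. If $0\preceq A\preceq aI+Q$ with $a\ge0$ and $Q\succeq0$, and if $A\preceq A'$, then $\operatorname{tr}(A-aI)_+\le\operatorname{tr}Q$ and $\|(A-aI)_+\|^2\le\operatorname{tr}[(A-aI)_+Q]\le\operatorname{tr}(A'Q)$.

We now treat the three blocks of $B$.

**Block $WW$.** Rule 2 gives $\mathsf C_0[B_{WW}]\preceq4I$. Its trace is therefore at most $4k$.

**Block $VW$.** By (9), $\|B_{VW}+N_1B_{WW}\|^2\le8q_1(B)$. Thus
$$\mathsf C_1[B_{VW}]\preceq16I+2\mathsf C_0[N_1B_{WW}],\qquad\mathsf C_1[B_{VW}]\preceq\mathsf C_0[B_{VW}]\preceq2\Theta_V\otimes I.$$
Rules 3 and 4 give
$$\mathbb E\|(\mathsf C_1[B_{VW}]-16I)_+\|^2\le Ck\tau/m,\qquad \kappa:=\operatorname{tr}\mathsf C_1[B_{VW}]=O_P(k).$$

**Block $VV$.** Condition also on $X_1$. By (9), $\|(B_{VV}+N_2B_{WV})\Theta_V^{-1/2}\|^2\le4q_2(B)$. Rules 1–3 then give
$$\mathbb E\,\mathsf C_2[B_{VV}]\preceq I\otimes M,\qquad\operatorname{tr}M\le C(\tau+\kappa/m).$$
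Because $B_{VV}$ is symmetric, $M\otimes I$ is an upper bound as well.

Using (9) on both sides, $\|[I,N_3]B[I,N_4]^\top\|^2\le16q_3(B)$. Hence $\mathsf C_3[B_{VV}]\preceq64I+4Q$, where
$$Q=\mathsf C_1[N_3B_{WV}]+\mathsf C_1[B_{VW}N_4^\top]+\mathsf C_0[N_3B_{WW}N_4^\top].$$
By rule 3 and its transpose,
$$\mathbb EQ\preceq\frac4m(I\otimes M'+M'\otimes I)+\frac{64k}{m^2}I\otimes I,\qquad\operatorname{tr}M'=\kappa.$$
Now $Q$ is conditionally independent of $\mathsf C_2[B_{VV}]$, and $\mathsf C_3[B_{VV}]\preceq\mathsf C_2[B_{VV}]$. Apply rule 4, pairing $I\otimes M'$ with $M\otimes I$, and $M'\otimes I$ with $I\otimes M$. This gives
$$\mathbb E\|(\mathsf C_3[B_{VV}]-64I)_+\|^2\le C\Big(\frac\kappa m+\frac{kr}{m^2}\Big)\operatorname{tr}M=O_P(k\tau/m).$$

We have $\|B\|^2=\|B_{WW}\|^2+2\|B_{VW}\|^2+\|B_{VV}\|^2$. So $q_3^{-1}$ is a sum of three positive semidefinite operators, whose nonzero eigenvalues are those of $\mathsf C_3[B_{WW}]$, $2\mathsf C_3[B_{VW}]$ and $\mathsf C_3[B_{VV}]$. Therefore
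$$\hat\Gamma^{-1}\preceq C\gamma^{-2}(I+Q'),\qquad Q'\succeq0,\qquad\|Q'\|^2=O_P(k\theta/\gamma).$$

*Step 4: conclusion.* Steps 2 and 3 give
$$\|(\hat\Gamma^{-1}-(1+10\gamma)I)_+\|^2=O_P(k\theta\gamma^{-12})=O_P(k\sqrt\theta)=o_P(k/\log p).$$
In invariant terms, the contributions of group $g$ satisfy $\Gamma_g\preceq(1+10\gamma)\hat\Gamma_g+R_g$, where $R_g\succeq0$ and $\|\hat\Gamma_g^{-1/2}R_g\hat\Gamma_g^{-1/2}\|^2=o_P(k/\log p)$. Add the two groups and use $\hat\Gamma\succeq\hat\Gamma_g$. This gives
$$\Psi\preceq(1+10\gamma)I+R,\qquad\|R\|^2=o_P(k/\log p),$$
and both upper bounds on $\Psi$ follow.

Finally, apply Step 1 to a $\Gamma$-orthonormal basis to get $\operatorname{tr}\Psi^{-1}=(1+o_P(1))k$. Hölder's inequality $k^3\le(\operatorname{tr}\Psi^2)(\operatorname{tr}\Psi^{-1})^2$ gives the lower bound on $\operatorname{tr}\Psi^2$. ∎

### A.4 Proofs of Theorems 5 and 6

A centered Gaussian quadratic form can be written as $Q=\sum b_i(g_i^2-1)$. Its variance is $v=2\|b\|^2$, and $\mathbb EQ^4\le15v^2$. Moreover,
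$$\log\mathbb Ee^{tQ}\le\frac{t^2v/2}{1-t\sqrt{2v}}\qquad(0\le t\sqrt{2v}<1);\tag{10}$$
see Laurent and Massart (2000) and, for signed coefficients, the appendix of Mehta et al. (2017).

For independent nonnegative $Y_i$, we also use $\mathbb P(\sum(\mathbb EY_i-Y_i)\ge t)\le\exp(-t^2/(2\sum\mathbb EY_i^2))$ (Maurer, 2003).

*The martingale part.* Put $v_j=\Gamma(B_j)$ and fix $\beta\in(0,\frac12]$. The directions $B_j$ are independent of the batches that define $\hat v$. Hence
$$\mathbb P\big(\hat v(B_j)<(1-\beta)v_j\big)\le e^{-\beta^2m/30},$$
which is negligible. Delete from (2) every term for which this event occurs. With probability tending to one, this changes none of the at most $p^A$ statistics.

Write $Z=Z^0+Z^1$, where $Z^1$ is obtained by replacing $\langle w_{j+1},B_j\rangle$ with $\mu(B_j)$. Given the reserved batches, $Z^0$ is a martingale. Its increments are conditionally centered Gaussian quadratic forms, with variances at most $a_j^2/(1-\beta)\le4/n'$. Since $\sum a_j^2=1$, we have $Z^0=O_P(1)$. By (10), for $0\le t=o(\sqrt n)$,
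$$\log\mathbb Ee^{tZ^0}\le\frac{(1+o(1))t^2}{2(1-\beta)}.$$

Under $H_{\mathcal N_R}$ we have $Z^1=0$. Take $t=\sqrt{2x_R}=O(\sqrt{\log p})$, and choose $\beta$ with $(1-\beta)^{-1}<1+2\epsilon$. For large $n$, uniformly in $R$,
$$\mathbb P\big(Z^0>(1+\epsilon)t\big)\le e^{-x_R}=\alpha\pi_R.$$
Summing over the true hypotheses proves Theorem 6(a).

*The drift.* Let $k\to\infty$. Condition on $\hat\Gamma$, and use coordinates on $\mathcal N$ in which it is the identity. The $w_i$ then have mean $\mu$ and covariance $\Psi$. Write $B_j=j\mu+e_j$ and $s=\|\mu\|^2$.

Apply Lemma 4, taking for $B$ a maximizer in Definition 1. Since $s\ge\mu(B)^2/\hat\Gamma(B)$, we may assume that
$$ns\ge(1-o(1))\lambda,\qquad\operatorname{tr}\Psi^2=(1+o(1))k,\qquad\|\Psi\|_{op}^2/k\le3/k+o(1/\log p).$$
Define
$$\Lambda=s\sqrt{\frac{n'(n'-1)}{2k}}\ge(1-o(1))\frac\lambda{\sqrt{2k}},\qquad r^2=\frac{n's\|\Psi\|_{op}}k=\Lambda\varrho,$$
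where $\varrho\le2\|\Psi\|_{op}/\sqrt k\to0$.

The variable $e_j^\top\Psi e_j$ has mean $j\operatorname{tr}\Psi^2$ and variance at most $15j(\operatorname{tr}\Psi^2)^2+2j^2\operatorname{tr}\Psi^4$. Also, $\hat v(B_j)$ has conditional mean $v_j$ and conditional variance at most $15v_j^2/m$. For each $j\ge\sqrt n$, with error probabilities uniform in $j$, it follows that
$$\big|\sqrt{v_j/(jk)}-1\big|\le r+o_P(1),\qquad\hat v(B_j)=(1+o_P(1))v_j.\tag{11}$$
The indices $j<\sqrt n$ have total weight $\sum a_j^2=o(1)$.

When no term is deleted,
$$Z^1=\Lambda\sum_ja_j^2\sqrt{jk/\tilde v_j}+\sum_ja_j\langle\mu,e_j\rangle/\sqrt{\tilde v_j}.$$
By (11) and Markov's inequality, the first term is at least $(1-o_P(1))\Lambda/(1+r)$. Since $\tilde v_j\ge jk$, the second has expected absolute value at most $\sum_ja_j\sqrt{s\|\Psi\|_{op}/k}\le r$.

If $r\le1$, then $r\le\sqrt\varrho(1+\Lambda)$. If $r>1$, then $r\le2\varrho\Lambda/(1+r)$. In both cases,
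$$Z^1\ge(1-o_P(1))\frac\Lambda{1+\sqrt{\Lambda\varrho}}-o_P(1).\tag{12}$$

The fraction in (12) increases with $\Lambda$. In Theorem 6(b) we have $\varrho\sqrt{x_R}\to0$, because $x_R=o(k_R)$ and $x_R=O(\log p)$. Hence $Z^1\ge(1+2\epsilon-o_P(1))\sqrt{2x_R}$. As $Z^0=O_P(1)$ and $x_R\to\infty$, this proves Theorem 6(b).

For Theorem 5, pass to a subsequence on which $\Lambda$ has a limit. If the limit is infinite, (12) gives $Z\to\infty$ in probability. Otherwise $r\to0$, and (11) shows that the conditional variances of the increments of $Z^0$ sum to $1+o_P(1)$. Their fourth moments sum to $O(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $Z^0\Rightarrow N(0,1)$. Under $H_{\mathcal N}$ we have $Z^1=0$, and in general (12) applies. This proves both claims. ∎

### A.5 Proofs of Theorem 7 and Corollary 8

*The prior.* Fix $\sigma'>\sigma$, and define $\rho$ by $n\rho^2=\sigma'\sqrt{2k}$. Assumption 2 gives $\rho\to0$.

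On $L$, the map $M\mapsto P_L((I-M)^{-1}-I)$ has derivative $I+O(\|M\|)$, with an absolute constant. By the contraction principle, each $A\in L$ with $\|A\|\le\rho$ has a unique small preimage $M$. Put
$$E_A=(I-M)^{-1}-I=A+Y_A,\qquad Y_A=P_{L^\perp}\big(M^2(I-M)^{-1}\big).$$
The map $A\mapsto Y_A$ is $C\rho$-Lipschitz and vanishes at zero.

Draw $A$ uniformly from the sphere of radius $\rho$ in $\mathcal N$, and take $\Sigma_1=I+E_A$ and $\Sigma_2=I+E_{-A}$. Then $\mu(B)=2\langle A,B\rangle$ and $\Gamma(B)=(4+O(\rho))\|B\|^2$. Hence $\lambda=(1+O(\rho))n\rho^2$, and these alternatives are eventually admissible.

Conjugation by a diagonal sign matrix preserves $L$, $\mathcal N$ and the law of $A$. So $\mathbb EY_A$ is diagonal. It is also orthogonal to $L$, which contains all diagonal matrices. Thus $\mathbb EY_A=\mathbb EE_A=0$.

*The second moment.* Let $\mathcal L$ be the likelihood ratio of this mixture against $\Sigma_1=\Sigma_2=I$. With $A'$ an independent copy of $A$, Gaussian integration gives
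$$\mathbb E_0\mathcal L^2=\mathbb E\prod_\pm\det(I-E_{\pm A}E_{\pm A'})^{-n/2}=\mathbb E\,e^{n\langle A,A'\rangle+nf},$$
where
$$f=\frac12\sum_\pm\Big[\langle Y_{\pm A},Y_{\pm A'}\rangle+\sum_{j\ge2}\frac1j\operatorname{tr}(E_{\pm A}E_{\pm A'})^j\Big].$$
The function $f$ is $C\rho^3$-Lipschitz. By concentration on the sphere, $n(f-\mathbb Ef)$ is sub-Gaussian with variance parameter $Cn^2\rho^8/k\to0$.

The terms $\langle Y_{\pm A},Y_{\pm A'}\rangle$ have mean zero. The trace of order $j$ is the inner product of $E_A^{\otimes j}$ with an index permutation of $E_{A'}^{\otimes j}$. By independence and Cauchy–Schwarz,
$$|\mathbb E\operatorname{tr}(E_AE_{A'})^j|\le\|\mathbb EE_A^{\otimes j}\|^2=\mathbb E\langle E_A,E_{A'}\rangle^j\le(C\rho^2)^{j-2}\,C\rho^4/k.$$
The last step uses $\mathbb EE_A=0$ and the Poincaré inequality on the sphere. So $n\mathbb Ef\to0$.

Finally, $\mathbb Ee^{qn\langle A,A'\rangle}\le e^{q^2n^2\rho^4/(2k)}=e^{q^2\sigma'^2}$. Hölder's inequality, with $q\downarrow1$, yields $\limsup\mathbb E_0\mathcal L^2\le e^{\sigma'^2}$.

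*The power envelope.* Let $g(z)=e^{\sigma'z-\sigma'^2/2}$, $g_M=\min(g,M)$ and $N\sim N(0,1)$. Include the auxiliary randomness of $Z$ in the sample space. Since $g_M$ is bounded, continuous and increasing, Theorem 5 gives
$$\limsup\mathbb E_0(\mathcal L-g_M(Z))^2\le e^{\sigma'^2}-2\mathbb Eg_M(N+\sigma')+\mathbb Eg_M(N)^2.$$
The right side tends to zero as $M\to\infty$.

For any test $\phi$ and $a=g(z_\alpha)$, we have $\phi\,g_M(Z)\le a\phi+(g_M(Z)-a)_+$. If $\phi$ has asymptotic level $\alpha$, it follows that
$$\limsup\mathbb E_0\phi\mathcal L\le a\alpha+\mathbb E(g(N)-a)_+=\Phi(\sigma'-z_\alpha).$$
Worst-case power is at most average power. Letting $\sigma'\downarrow\sigma$ proves Theorem 7.

*The corollary.* Take $\mathcal N=L$ and $B=\Sigma_2^{-1}-\Sigma_1^{-1}$. Let $e^{t_i}$ be the eigenvalues of $\Sigma_1\Sigma_2^{-1}$, and put $b_i=2\cosh t_i-2\ge t_i^2$. Then $\mu(B)=\sum b_i$ and $\Gamma(B)=2\sum b_i(b_i+2)$. Therefore
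$$\lambda\ge nd^2/(2d^2+4),\qquad d=d(\Sigma_1,\Sigma_2),$$
and Theorem 5 gives the stated power.

For the converse, pass to a subsequence on which $n\varepsilon_n^2/\sqrt{32D}\to\sigma$. There is nothing to prove if $\sigma=\infty$. Otherwise, the prior above has $d=2\rho(1+O(\rho))\ge\varepsilon_n$ eventually, for every $\sigma'>\sigma$. The same power envelope applies. ∎

### A.6 Proof of Proposition 9

Write an observation as $(z,y,t)$, where $z\in\mathbb R$ is the distinguished vertex and $y\in\mathbb R^{2n}$. In group $g$, let
$$t=b_gz+a^\top y+e,$$
with $z,y,e$ independent and standard Gaussian. Take $b_1=0$. If $b_2=0$, the null hypothesis holds.

If $b_2=1$, consider the quadratic form $z(t-a^\top y)$, which belongs to $\mathcal N$. Its means in the two groups are $0$ and $1$, and its variances are $1$ and $3$. Hence $\lambda\ge n/4$ for every $a$.

Now draw $a\sim N(0,s^2I)$, common to both groups. Condition on all $2n$ observed pairs $(z,y)$, and let $Y$ be the square matrix with rows $y^\top$. It is almost surely invertible. The vector of observed values of $t$ is Gaussian with covariance $I+s^2YY^\top$, and $b_2$ only shifts its mean by a fixed vector.

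As $s\to\infty$, the conditional total variation distance between the cases $b_2=0$ and $b_2=1$ therefore tends to zero. By dominated convergence, so does the unconditional distance. The average power of any level $\alpha$ test is thus at most $\alpha+o(1)$ as $s\to\infty$. ∎
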